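# A Short Proof of the Linear Convergence of Riemannian Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We first recall the Riemannian Pursuit (RP) method of Tan et al. (2014), and then derive its convergence theorem from one chain of inequalities, which completes a square and applies the Eckart–Young theorem. The proof gives a better rate, allows any restricted isometry constant below 1 instead of 1/2, and requires no accuracy from the inner solver. An example shows that the new rate is attained. It also shows that the printed rate must be corrected when the rank increment exceeds twice the true rank.

## 1. Problem Setting

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ be linear, and let $\mathbf b=\mathcal A(\widehat{\mathbf X})+\mathbf e$, where $\widehat{\mathbf X}$ has rank $\widehat r\ge1$ and $\mathbf e$ is noise. The objective is

$$f(\mathbf X)=\tfrac12\|\mathcal A(\mathbf X)-\mathbf b\|^2,\qquad\text{so that}\qquad f(\widehat{\mathbf X})=\tfrac12\|\mathbf e\|^2 .$$

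The restricted isometry (RIP) constant $\gamma_s$ is the least $\gamma\ge0$ such that

$$(1-\gamma)\|\mathbf Z\|_F^2\le\|\mathcal A(\mathbf Z)\|^2\le(1+\gamma)\|\mathbf Z\|_F^2\qquad\text{whenever }\operatorname{rank}(\mathbf Z)\le s. \tag{1}$$

Let $P_U$ and $P_V$ be the orthogonal projectors onto the column and row spaces of a matrix $\mathbf X$. The orthogonal projections onto the normal and tangent spaces at $\mathbf X$ are

$$\mathcal P^\perp_{\mathbf X}(\mathbf Z)=(\mathbf I-P_U)\mathbf Z(\mathbf I-P_V),\qquad \mathcal P_{\mathbf X}(\mathbf Z)=\mathbf Z-\mathcal P^\perp_{\mathbf X}(\mathbf Z). \tag{2}$$

Algorithm 1 describes RP. Its inner solver, NRCG, is the Riemannian Fletcher–Reeves conjugate gradient method with a strong Wolfe line search. The stopping rules of the two loops play no role below.

**Algorithm 1** Riemannian Pursuit with rank increment $\rho\ge1$ (Tan et al., 2014).

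1. Start from $\mathbf X^0=\mathbf 0$, and repeat Steps 2–5 for $t=0,1,\dots$
2. Compute $\mathbf G^t=\mathcal A^*(\mathcal A(\mathbf X^t)-\mathbf b)$ and $\mathbf H_1^t=\mathcal P_{\mathbf X^t}(\mathbf G^t)$.
3. Take a rank-$\rho$ truncated SVD $\mathbf H_2^t$ of $\mathcal P^\perp_{\mathbf X^t}(\mathbf G^t)$, and put $\mathbf H^t=\mathbf H_1^t+\mathbf H_2^t$.
4. Choose $\tau_{t+1}>0$ so that the retraction $\mathbf Y$ of $\mathbf X^t-\tau_{t+1}\mathbf H^t$ to rank at most $(t+1)\rho$ satisfies
$$f(\mathbf Y)\le f(\mathbf X^t)-\frac{\tau_{t+1}}2\|\mathbf H^t\|_F^2. \tag{3}$$
5. Run NRCG from $\mathbf Y$ at fixed rank, and call the output $\mathbf X^{t+1}$.

## 2. Main Theoretical Results

The first statement records what one iteration guarantees by design. The second is the convergence theorem.

**Lemma 1.** *The iterates of RP satisfy $\operatorname{rank}(\mathbf X^t)\le t\rho$ and*

$$f(\mathbf X^{t+1})\le f(\mathbf X^t)-\frac{\tau_{t+1}}2\|\mathbf H^t\|_F^2 .$$

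**Theorem 1.** *Let $\iota\ge1$ be an integer, let $C>1$, and put $\zeta=\min\{\tau_1,\dots,\tau_\iota\}$, $\gamma=\gamma_{\widehat r+2\iota\rho}$ and $\omega=\min\{1,\rho/\widehat r\}$. Suppose that $0\le t<\iota$ and $f(\mathbf X^t)\ge\frac C2\|\mathbf e\|^2$. If $\gamma<1$, then*

$$f(\mathbf X^{t+1})\le\left(1-\omega\zeta(1-\gamma)\Big(1-\frac1C\Big)\right)f(\mathbf X^t). \tag{4}$$

*In particular, if $\gamma<\frac12$, then $f(\mathbf X^{t+1})\le\nu f(\mathbf X^t)$ with*

$$\nu=1-\frac{\min\{\rho,2\widehat r\}\,\zeta}{2\widehat r}\left(\frac{C(1-2\gamma)^2}{(\sqrt C+1)^2(1-\gamma)}\right)\left(1-\frac1{\sqrt C}\right)^2. \tag{5}$$

For $\rho\le2\widehat r$, the second assertion is exactly Theorem 1 of Tan et al. (2014). Their statement prints $\rho$ in place of $\min\{\rho,2\widehat r\}$. However, their supplement assumes $t\rho\le\widehat r$ (Section 4.2 there), and its final case analysis (Section 4.4.4 there) yields only the minimum. Part (ii) below shows that the printed statement is false for every $\rho>2\widehat r$. Theorem 1 therefore covers every pair $(\rho,\widehat r)$ for which that statement is true.

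**Proposition 1.** *(i) For all $\rho\le\widehat r$ and $\gamma\in[0,1)$, equality can hold in (4). (ii) For all $\rho>2\widehat r$, Theorem 1 fails if $\min\{\rho,2\widehat r\}$ is replaced by $\rho$ in (5).*

The only earlier proof for RP that we know is the original one, which bounds $\|\mathbf H_2^t\|_F$ from below through eight lemmas. It uses a three-part splitting of the gradient, restricted orthogonality and an auxiliary least-squares problem. It also assumes that $\mathbf H_1^t$ is sufficiently small, and absorbs the resulting error by changing $C$. We bound the whole direction $\mathbf H^t$ instead. The tangent part then counts as progress through (3), and none of those steps is needed.

The ingredients of our argument are known. Completing a square is the usual way to obtain the Polyak–Łojasiewicz inequality from strong convexity (Polyak, 1963; Karimi et al., 2016). The closest low-rank arguments are those of Khanna et al. (2017) and Axiotis & Sviridenko (2021) for the greedy method of Shalev-Shwartz et al. (2011). They also bound the optimality gap by leading singular values of the gradient. They treat rank-one updates and rely on exactly solved subproblems, so they do not give Theorem 1. Zhang (2024, Lemma 3.2) combines a completed square with the Eckart–Young theorem to study critical points. Finally, $\mathbf H^t$ is the tangent-cone projection of the gradient studied by Schneider & Uschmajew (2015), and (7) below is the averaging step behind their Corollary 3.3.

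## 3. Proof of Lemma 1

Both claims follow from Steps 4 and 5, because NRCG does not increase $f$. For completeness we check this standard fact, following Al-Baali (1985).

Let $\mathbf g_k\neq\mathbf 0$ be the Riemannian gradient at the $k$th inner iterate, and let $\mathcal T$ be the vector transport. The search directions are $\mathbf d_0=-\mathbf g_0$ and

$$\mathbf d_k=-\mathbf g_k+\frac{\|\mathbf g_k\|_F^2}{\|\mathbf g_{k-1}\|_F^2}\,\mathcal T\mathbf d_{k-1}.$$

The Wolfe curvature condition reads $|\langle\mathbf g_k,\mathcal T\mathbf d_{k-1}\rangle|\le c_2|\langle\mathbf g_{k-1},\mathbf d_{k-1}\rangle|$, where $c_2<\frac12$. Hence $a_k=\langle\mathbf g_k,\mathbf d_k\rangle/\|\mathbf g_k\|_F^2$ satisfies $a_0=-1$ and $|a_k+1|\le c_2|a_{k-1}|$. By induction, $-2<a_k<0$. So every $\mathbf d_k$ is a descent direction, and the Wolfe decrease condition makes every inner step lower $f$. □

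## 4. Proof of Theorem 1

### 4.1. Key Lemma

The only result we quote is the optimality of the truncated SVD.

**Lemma 2** (Eckart & Young, 1936). *If $\mathbf N$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\operatorname{rank}(\mathbf Z)\le r$, then $\|\mathbf N-\mathbf Z\|_F^2\ge\sum_{i>r}\sigma_i^2$.*

### 4.2. Notation

Fix $t$, and write $\mathbf X,\mathbf G,\mathbf H,\mathbf H_1,\mathbf H_2$ without the superscript $t$. Put $\mathbf D=\mathbf X-\widehat{\mathbf X}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf N=\mathcal P_{\mathbf X}^\perp(\mathbf G)$, padded with zeros. Both $\mathbf N$ and its truncation $\mathbf H_2$ lie in the normal space, while $\mathbf H_1$ is tangent. Therefore

$$\|\mathbf G\|_F^2=\|\mathbf H_1\|_F^2+\sum_{i}\sigma_i^2,\qquad\|\mathbf H\|_F^2=\|\mathbf H_1\|_F^2+\sum_{i\le\rho}\sigma_i^2. \tag{6}$$

Since the $\sigma_i$ are nonincreasing, we also have

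$$\omega\sum_{i\le\widehat r}\sigma_i^2\le\sum_{i\le\rho}\sigma_i^2. \tag{7}$$

### 4.3. Proof of Theorem 1

The theorem rests on a single bound, which is proved in Section 4.4.

**Lemma 3.** *If $\mu>0$ and $\|\mathcal A(\mathbf D)\|^2\ge\mu\|\mathbf D\|_F^2$, then*

$$\|\mathbf H\|_F^2\ge2\omega\mu\big(f(\mathbf X)-f(\widehat{\mathbf X})\big).$$

*Proof of Theorem 1.* Since $\operatorname{rank}(\mathbf D)\le\widehat r+t\rho\le \widehat r+2\iota\rho$, we may take $\mu=1-\gamma$ by (1). Lemmas 1 and 3, together with $\tau_{t+1}\ge\zeta$, give

$$f(\mathbf X^{t+1})\le f(\mathbf X^t)-\omega\zeta(1-\gamma)\big(f(\mathbf X^t)-f(\widehat{\mathbf X})\big).$$

By hypothesis $f(\widehat{\mathbf X})\le f(\mathbf X^t)/C$, which yields (4). If $\gamma<\frac12$, the factor in (4) is at most $\nu$, because

$$\frac{\min\{\rho,2\widehat r\}}{2\widehat r}\le\omega,\qquad\frac{(1-2\gamma)^2}{1-\gamma}\le1-\gamma,\qquad\frac{C}{(\sqrt C+1)^2}\le1,\qquad\Big(1-\frac1{\sqrt C}\Big)^2\le1-\frac1C.\qquad\square$$

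### 4.4. Detailed Proof of the Bound

Since $f$ is quadratic, $f(\widehat{\mathbf X})=f(\mathbf X)-\langle\mathbf G,\mathbf D\rangle+\frac12\|\mathcal A(\mathbf D)\|^2$. By (2), the matrix $\mathcal P^\perp_{\mathbf X}(\mathbf D)=-(\mathbf I-P_U)\widehat{\mathbf X}(\mathbf I-P_V)$ has rank at most $\widehat r$. Hence

$$
\begin{aligned}
2\mu\big(f(\mathbf X)-f(\widehat{\mathbf X})\big)
&\le2\mu\langle\mathbf G,\mathbf D\rangle-\mu^2\|\mathbf D\|_F^2&&\text{(by the hypothesis on }\mu)\\
&=\|\mathbf G\|_F^2-\|\mathbf G-\mu\mathbf D\|_F^2\\
&\le\|\mathbf G\|_F^2-\|\mathbf N-\mu\mathcal P^\perp_{\mathbf X}(\mathbf D)\|_F^2&&(\mathcal P^\perp_{\mathbf X}\text{ is an orthogonal projection})\\
&\le\|\mathbf H_1\|_F^2+\sum_{i\le\widehat r}\sigma_i^2&&\text{(by Lemma 2 and (6))}\\
&\le\|\mathbf H\|_F^2/\omega&&\text{(by (6), (7) and }\omega\le1).
\end{aligned}
$$

This proves Lemma 3. □

## 5. Proof of Proposition 1

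One family of examples gives both parts. Take $m=n=\widehat r+2\rho$, $0<\mu\le1$ and $0<\varepsilon<1$, and set

$$\mathcal A=\sqrt\mu\,\operatorname{vec},\qquad\widehat{\mathbf X}=\operatorname{diag}(\mathbf I_{\widehat r},\mathbf 0),\qquad\mathbf B=\operatorname{diag}(\mathbf I_{\widehat r},\varepsilon\mathbf I_{2\rho}),\qquad\mathbf b=\mathcal A(\mathbf B).$$

Then $f(\mathbf X)=\frac\mu2\|\mathbf X-\mathbf B\|_F^2$ and $\gamma=1-\mu$. Let $t=0$, $\iota=1$ and

$$C=\frac{f(\mathbf 0)}{f(\widehat{\mathbf X})}=1+\frac{\widehat r}{2\rho\varepsilon^2},$$

so that $f(\mathbf X^0)=\frac C2\|\mathbf e\|^2$.

The first direction is $\mathbf H^0=-\mu\mathbf B_\rho$, where $\mathbf B_\rho$ is a rank-$\rho$ truncated SVD of $\mathbf B$. The step $\zeta=\tau_1=1/\mu$ gives $\mathbf Y=\mathbf B_\rho$ and satisfies (3) with equality. By Lemma 2 this point already minimizes $f$ at rank $\rho$, so $\mathbf X^1=\mathbf B_\rho$.

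(i) If $\rho\le\widehat r$, then $f(\mathbf X^0)-f(\mathbf X^1)=\mu\rho/2$ and $(1-1/C)f(\mathbf X^0)=\mu\widehat r/2$. Since $\omega\zeta(1-\gamma)=\rho/\widehat r$, equality holds in (4).

(ii) If $\rho>2\widehat r$, take $\mu=1$, so that $\gamma=0$ and $\zeta=1$. As $\varepsilon\to0$ we have $C\to\infty$, and (5) with $\rho$ in place of the minimum tends to $1-\rho/(2\widehat r)<0$. For small $\varepsilon$ the claimed inequality would then force $f(\mathbf X^1)<0$, which is impossible. □
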